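# Clustering with Outlier Features: A Sharp Approximability Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust convex clustering splits a data matrix into a component with few distinct columns and a component with few nonzero rows. It relaxes a basic problem: discard $s$ features and form $k$ clusters so that the $k$-means cost is smallest. We locate the approximability threshold of this problem on arbitrary rational data. Fix $a,b\ge1$, and allow an algorithm to discard $as$ features and use $k^b$ clusters. If $1/a+1/b<1$, a randomized polynomial-time algorithm attains the optimal cost up to a factor depending only on $a$ and $b$. If $1/a+1/b>1$, achieving any finite factor is NP-hard, even for binary data. The algorithm scores each feature by its share of the information that identifies a data point through a Gaussian channel. Given an upper bound on the noise, it also limits the number of clean features wrongly flagged. With only $k$ clusters, it yields constant-factor cost by discarding $O(ks)$ features in polynomial time, or $(1+\varepsilon)s$ features in time fixed-parameter in $k$ and $\varepsilon$.**

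## I. Introduction

Most clustering methods add up discrepancies over all features. A few faulty sensors or irrelevant attributes can therefore decide the outcome. Such features are hard to remove in advance, because whether a feature is an outlier depends on the clusters, which are unknown.

Wang, Gong, Chang, Huang and Zhou [1] proposed to learn both together. Their robust convex clustering (RCC) approximates the data by $P+Q$, where $P$ should have few distinct columns and $Q$ few nonzero rows. Their theorem bounds the error of the sum $P+Q$ under Gaussian noise and a restricted eigenvalue condition. It controls neither the number of clusters nor the number of flagged features. The question behind the model thus remains: if deleting $s$ features leaves $k$ tight clusters, can an efficient algorithm find a comparable decomposition?

For outlier *points*, constant-factor approximation is possible without exceeding either budget [2], [3]. In this paper we show that outlier *features* behave differently. The budgets must be relaxed, and the possible relaxations are bounded by the curve of conjugate exponents $1/a+1/b=1$. In the table below, OPT is the best cost with $k$ clusters and $s$ discarded features, and $a,b,\varepsilon$ are fixed. All algorithms are randomized, and none assumes separation, balance or a noise model.

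| Clusters | Discarded features | Cost | Complexity |
|---|---|---|---|
| $k^b$ | $as$, with $1/a+1/b<1$ | $O_{a,b}(\mathrm{OPT})$ | polynomial |
| $k^b$ | $as$, with $1/a+1/b>1$ | any finite multiple of OPT | NP-hard |
| $2k$ | $O(s\log 2k)$ | $O(\mathrm{OPT})$ | polynomial |
| $k$ | $O(ks)$ | $O(\mathrm{OPT})$ | polynomial |
| $k$ | $(1+\varepsilon)s$ | $O(\varepsilon^{-3}\mathrm{OPT})$ | $2^{k^{O(1/\varepsilon)}}\cdot$ polynomial |

The algorithm is a new procedure rather than a solver for the RCC program. Suppose we find $m>k$ points that are far apart relative to their noise. Identifying one of them takes $\log m$ nats, and the clean features can account for only about $\log k$ of these. We construct feature weights that sum to $\log m$ and place nearly $\log(m/k)$ or more on the outlier features. The construction needs no knowledge of those features or of the clusters, and it loses nothing to the dimension or to the range of distances.

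Section II reviews earlier work, and Section III gives the formulation and the algorithm. Section IV states the guarantees, Section V gives two examples, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

### A. Convex clustering

Convex clustering replaces the count of clusters by a fusion penalty [4], [5]. RCC [1] adds a row-sparse component. Sparse convex clustering [6] penalizes the rows of the centroid matrix to select features, and [7] studies the breakdown point under a Huber loss. These works do not give an approximation ratio against the best choice of $k$ clusters and $s$ discarded features.

### B. Robustness and feature selection

The closest work is by Bandyapadhyay, Fomin, Golovach and Simonov [8], who study the same problem for categorical data with Hamming cost. They solve it exactly in time $f(k,B,|\Sigma|)\,d^{g(k,|\Sigma|)}n^2$, where $B$ is the cost and $\Sigma$ the alphabet. Under the Exponential Time Hypothesis (ETH), they exclude time $f(k)d^{o(k)}n^{O(1)}$ even for binary data of cost zero.

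Bhaskara and Kumar [9] give bicriteria algorithms for low-rank approximation with outliers, but a low-rank matrix need not have few distinct columns. Feature selection as in [10] preserves the cost on all features, including the outliers. We know of no earlier polynomial-time constant-factor guarantee for our problem with general $k$.

### C. Ideas used in the proofs

The noiseless form of our key inequality is the entropy argument behind Shearer's lemma [11]. To handle noise we use the I-MMSE identity of Guo, Shamai and Verdú [12]. Bounding posterior covariance by entropy is also central to Eldan's measure decompositions [13], [14].

Gradually charging suspicious items follows the local-ratio method [15] and filtering in robust statistics [16]. Choosing centers in order of individual radii is a standard rounding step [17]. The hardness proof starts from a theorem of Guruswami and Lee [18].

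## III. Clustering with Outlier Features

### A. Formulation

Let $X\in\mathbb Q^{d\times n}$ have the data points $X_1,\dots,X_n$ as columns. After scaling, we assume its entries are integers. For $A\subseteq[d]$ write $\|v\|_A^2=\sum_{f\in A}v_f^2$. Logarithms are natural unless a base is shown.

A *$(k,s)$-decomposition* is a pair of real $d\times n$ matrices $(P,Q)$ such that $P$ has at most $k$ distinct columns and $Q$ has at most $s$ nonzero rows. The set of these rows is $\operatorname{supp}Q$. The *cost* of the pair is $\|X-P-Q\|_F^2$, and

$$\mathrm{OPT}(k,s)=\min\big\{\|X-P-Q\|_F^2:\ (P,Q)\text{ is a }(k,s)\text{-decomposition}\big\}.\tag{1}$$

Equivalently, (1) is the smallest $k$-means cost after $s$ features are deleted. RCC replaces the two counting constraints by the penalties $\alpha\sum_{i<j}w_{ij}\|P_i-P_j\|$ and $\beta\|Q\|_{2,1}$.

### B. Optimization

**Feature weights.** Let $v_1,\dots,v_m\in\mathbb R^A$ be distinct, with $m\ge2$. Let $U$ be uniform on $[m]$, and let $Y_t=\sqrt t\,v_U+N$, where $N$ is an independent standard Gaussian vector. The *information weight* of feature $f\in A$ is

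$$w_f=\frac12\int_0^\infty \mathbb E\,\mathrm{Var}(v_{U,f}\mid Y_t)\,dt.\tag{2}$$

Write $w(S)=\sum_{f\in S\cap A}w_f$.

**Lemma 1.** *The weights sum to $\log m$. Moreover, let $S\subseteq[d]$ and $\eta\in[0,1)$, and partition $[m]$ into classes so that any $i,j$ in the same class satisfy*

$$\|v_i-v_j\|_{A\setminus S}^2\le\eta\|v_i-v_j\|_A^2.\tag{3}$$

*If $Z$ is the class of $U$, then $w(S)\ge(1-\eta)H(U\mid Z)$, where $H$ is Shannon entropy.*

**Parameters.** Let $1\le k\le K<n$ and $1\le s\le d$, where $K$ is the number of clusters allowed in the output. Fix a rational $\varepsilon\in(0,1/2]$ and put

$$m=K+1,\qquad \ell=\frac{\log m}{\log(m/k)},\qquad u=1-\frac km,\qquad \eta=\frac{\varepsilon}{10}.$$

Choose a rational $\lambda\in[\ell,(1+\eta)\ell]$. For a rational guess $V>0$ of the optimal cost, put

$$\theta=\eta u,\qquad \rho=\frac{\eta\theta}{2n},\qquad \Delta=\frac{V}{nms\lambda},\qquad R=\frac{(1+8\eta)s\lambda}{\rho}.$$

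**Algorithm Filter$(V)$.** Each feature has an outlier score $y_f$, and each point has a noise budget $r_i$. All start at zero. Repeat the following steps.

1. *Cluster.* Let $A=\{f:y_f<1\}$. Scan the points in nondecreasing order of $r_i$. Make $i$ a center if $\|X_i-X_j\|_A^2>4r_i/\eta$ for every center $j$ already chosen in this scan.
2. *Stop if possible.* If there are at most $K$ centers, let $\hat P_i$ be the center nearest to $X_i$ on $A$. Flag the features in $D=[d]\setminus A$. Let $\hat Q$ equal $X-\hat P$ on the rows in $D$ and zero elsewhere. Return $(\hat P,\hat Q)$.
3. *Update.* Otherwise let $T$ be the first $m$ centers, and let $w$ be the weights (2) of these points restricted to $A$. Compute a probability vector $\hat w$ on $A$ with $\|\hat w-w/\log m\|_1\le\eta/\lambda$. Add $\rho\hat w_f$ to $y_f$ for each $f\in A$, and add $\Delta$ to $r_i$ for each $i\in T$. If more than $R$ updates have now been made, give up.

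Too many centers can appear for two reasons: the noise budgets are too small, or outlier features remain. The algorithm cannot tell which, so it addresses both in every update.

### C. Computing the weights

The algorithm uses randomness only to estimate the integral (2).

**Lemma 2.** *Given distinct integer points and $\xi,\zeta\in(0,1)$, one can compute a rational probability vector $\hat w$ that satisfies $\|\hat w-w/\log m\|_1\le\xi$ with probability at least $1-\zeta$. The time is polynomial in the input length, $1/\xi$ and $\log(1/\zeta)$.*

## IV. Theoretical Analysis

The first theorem covers every cluster budget $K\ge k$.

**Theorem 1.** *Use the parameters of Section III-B. There is an absolute constant $C$ for which the following hold. Both algorithms run in time polynomial in the input length and $1/\varepsilon$.*

*(a) A randomized algorithm returns a $(K,(1+\varepsilon)\ell s)$-decomposition whose cost is, with probability at least $0.99$, at most*

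$$\frac{C}{\varepsilon^3u}\,\mathrm{OPT}(k,s).$$

*(b) Suppose $X=P^*+Q^*+\delta$, where $(P^*,Q^*)$ is a $(k,s)$-decomposition and $\|\delta\|_F^2\le V$. With probability at least $0.99$, Filter$(V)$ returns a $(K,(1+\varepsilon)\ell s)$-decomposition of cost at most $CV/(\varepsilon^3u)$, and*

$$|D\setminus\operatorname{supp}Q^*|\le\big((1+\varepsilon)\ell-1\big)s.$$

For $K=2k$ we have $\ell\le\log_2(2k+1)$ and $u\ge1/2$. For $K=\lfloor k^b\rfloor$ with $b>1$ we have $\ell\le b/(b-1)$. Taking $b$ large and $\varepsilon$ small in (b) therefore makes the number of false alarms an arbitrarily small fraction of $s$. An outlier feature can go unflagged, but only if the returned clusters fit it within the stated cost.

The centers in Theorem 1 are data points. For binary data, part (a) therefore also holds for the Hamming cost studied in [8].

The factor $b/(b-1)$ cannot be improved.

**Theorem 2.** *Fix rationals $a,b\ge1$ with $1/a+1/b>1$. Given a binary matrix $X$ and integers $k,s$, it is NP-hard to distinguish $\mathrm{OPT}(k,s)=0$ from $\mathrm{OPT}(k^b,as)>0$.*

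**Corollary 1 (threshold).** *Fix rationals $a,b\ge1$, and consider randomized polynomial-time algorithms that return a $(k^b,as)$-decomposition.*

- *If $1/a+1/b<1$, some such algorithm has cost $O_{a,b}(\mathrm{OPT}(k,s))$ with probability at least $0.99$.*
- *If $1/a+1/b>1$, none achieves any finite multiple of $\mathrm{OPT}(k,s)$ with that probability, unless $\mathrm{NP}=\mathrm{RP}$.*

The lower bound includes every polynomial-time way of choosing the weights and penalties of RCC and rounding its solution.

The filter also reduces the data to few distinct points, which lets us return to $k$ clusters.

**Theorem 3.** *There are randomized algorithms with the following guarantees, each holding with probability at least $0.99$.*

*(a) In polynomial time, one obtains a $\big(k,(k+\tfrac32\log_2(2k+1))s\big)$-decomposition of cost $O(\mathrm{OPT}(k,s))$.*

*(b) For rational $\varepsilon\in(0,1]$, in time $2^{k^{O(1/\varepsilon)}}$ times a polynomial in the input length and $1/\varepsilon$, one obtains a $(k,(1+\varepsilon)s)$-decomposition of cost $O(\varepsilon^{-3}\mathrm{OPT}(k,s))$.*

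In (b), Theorem 2 excludes polynomial dependence on $k$ unless $\mathrm{NP}=\mathrm{RP}$. The lower bound of [8] excludes removing the slack $\varepsilon s$, under the randomized form of ETH.

## V. Examples

We report no experiments. Two examples illustrate the weights.

**No weighting does better.** Take the $m=2^d$ vertices of $\{0,1\}^d$. Deleting any $s$ features leaves $k=2^{d-s}$ distinct points, so $\ell=d/s$. Under any probability vector on the features, some set of $s$ features has mass at most $1/\ell$. Lemma 1 with $\eta=0$ guarantees exactly this share.

**Variance is the wrong score.** For $k\ge2$, take the $k^2$ points $(Me_g,j)\in\mathbb R^{k+1}$ with $g,j\in[k]$. Deleting the last feature leaves $k$ distinct points. That feature's share of the total variance tends to zero as $M\to\infty$. By Lemma 1, its share of the information weight is at least $1/2$ for every $M>0$.

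## VI. Conclusion

For $k$-means with outlier features, discarding $as$ features and using $k^b$ clusters permits constant-factor approximation when $1/a+1/b<1$. When $1/a+1/b>1$, no finite factor is possible unless $\mathrm{NP}=\mathrm{RP}$.

We have not settled the boundary $1/a+1/b=1$, or the fewest discarded features needed in polynomial time with $k$ or $O(k)$ clusters. The constants and running times are not optimized, and we make no claim of practical speed.

## Appendix

### A. Proof of Lemma 1

For any law of $U$ on $[m]$, the I-MMSE identity [12] states that

$$\frac{d}{dt}I(U;Y_t)=\frac12\sum_{f\in A}\mathbb E\,\mathrm{Var}(v_{U,f}\mid Y_t).$$

We have $I(U;Y_0)=0$. Since the points are distinct, the error probability of nearest-point decoding tends to zero as $t\to\infty$. Fano's inequality then gives $I(U;Y_t)\to H(U)$. Hence

$$H(U)=\frac12\int_0^\infty\sum_{f\in A}\mathbb E\,\mathrm{Var}(v_{U,f}\mid Y_t)\,dt.\tag{4}$$

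For uniform $U$, this says that the weights sum to $\log m$. Applying (4) to the law of $U$ given each value of $Z$, and averaging, gives

$$H(U\mid Z)=\frac12\int_0^\infty\sum_{f\in A}\mathbb E\,\mathrm{Var}(v_{U,f}\mid Y_t,Z)\,dt.\tag{5}$$

For any law $p$ on $[m]$ and any $B\subseteq A$,

$$\sum_{f\in B}\mathrm{Var}_p(v_{U,f})=\sum_{i<j}p_ip_j\|v_i-v_j\|_B^2.\tag{6}$$

The law of $U$ given $(Y_t,Z)$ is supported on one class. By (3) and (6), the features in $S\cap A$ therefore carry at least a $1-\eta$ fraction of its total variance. Further conditioning cannot increase expected variance, so

$$\sum_{f\in S\cap A}\mathbb E\,\mathrm{Var}(v_{U,f}\mid Y_t)\ \ge\sum_{f\in S\cap A}\mathbb E\,\mathrm{Var}(v_{U,f}\mid Y_t,Z)\ \ge(1-\eta)\sum_{f\in A}\mathbb E\,\mathrm{Var}(v_{U,f}\mid Y_t,Z).$$

Integrate over $t$ and use (5). □

### B. Proof of Lemma 2

Let $p_i=\Pr(U=i\mid Y_t)$, $\pi_{ij}(t)=\mathbb E[p_ip_j]$ and $d_{ij}=\|v_i-v_j\|_A^2$. By (6) and the substitution $\tau=td_{ij}$,

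$$w_f=\sum_{i<j}\omega_{ij}\frac{(v_{i,f}-v_{j,f})^2}{d_{ij}},\qquad \omega_{ij}=\frac12\int_0^\infty\pi_{ij}(\tau/d_{ij})\,d\tau.\tag{7}$$

Let $\varphi_i$ be the density of $\mathcal N(\sqrt t\,v_i,I)$. For $i\ne j$,

$$\pi_{ij}(t)=\frac1m\int\frac{\varphi_i\varphi_j}{\sum_l\varphi_l}\le\frac1{2m}\int\sqrt{\varphi_i\varphi_j}=\frac{e^{-td_{ij}/8}}{2m}.$$

Truncating the integral in (7) at $\tau=L$ thus changes $\omega_{ij}$ by at most $e^{-L/8}$.

The truncated integral is the mean of the variable $(L/2)p_ip_j\in[0,L/2]$, where $\tau$ is uniform on $[0,L]$ and $U,N$ are sampled as in (2). Take $L=O(\log(m/\xi))$. By Hoeffding's inequality, polynomially many samples give nonnegative estimates of all the $\omega_{ij}$ within $\xi/(2m^2)$, with the required probability.

Finite precision suffices. The vector $p$ is the softmax of the numbers

$$\sqrt t\,\langle N,v_l-v_U\rangle-\tfrac t2\|v_l-v_U\|_A^2,\qquad l\in[m],$$

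and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Polynomially many bits of $\tau$ and $N$ therefore give any inverse-polynomial accuracy.

Substituting the estimates in (7) yields $\tilde w\ge0$ with $\|\tilde w-w\|_1\le\xi/4$. Its normalization $\hat w$ satisfies

$$\|\hat w-w/\log m\|_1\le 2\|\tilde w-w\|_1/\log m\le\xi.$$

If sampling fails and $\tilde w=0$, return the uniform vector. □

### C. Proof of Theorem 1

We have $1/m\le u\le\log(m/k)$, and so $1\le\ell\le m\log m$. Thus $R$ is polynomial in $n$, $d$ and $1/\varepsilon$. The centers are distinct on $A$, so Lemma 2 applies in every update. Choose $\zeta$ so that, with probability at least $0.99$, all estimates in all runs have the accuracy required in Step 3. Assume this event. Note that $\rho\le\eta\le1/20$.

**Any returned decomposition is good.** A run that returns has made at most $R$ updates. Each flagged feature has $y_f\ge1$, so

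$$|D|\le\sum_fy_f\le\rho R\le(1+8\eta)(1+\eta)\ell s\le(1+\varepsilon)\ell s.$$

This bound does not depend on the accuracy of the estimates. Every point $i$ is within squared distance $4r_i/\eta$ of a center on $A$. The cost is therefore at most

$$\frac4\eta\sum_ir_i\le\frac{4m\Delta R}{\eta}=\frac{8(1+8\eta)V}{\eta^3u}\le\frac{12V}{\eta^3u}.\tag{8}$$

**A valid guess does not give up.** Fix $(P^*,Q^*)$ as in (b). Put $S=\operatorname{supp}Q^*$ and $c_i=\|X_i-P_i^*\|_{[d]\setminus S}^2$, so that $\sum_ic_i\le V$.

Call an update *type I* if, just before it, more than $\theta m$ points $i\in T$ have $r_i<c_i$. Call it *type II* otherwise. Let $N_1$ and $N_2$ count the two types.

The budget $r_i$ is raised at most $\lceil c_i/\Delta\rceil$ times while it is below $c_i$. Hence $\theta mN_1\le V/\Delta+n\le2nms\lambda$, that is,

$$\rho N_1\le\eta s\lambda.\tag{9}$$

Now consider a type II update. Let $T_0=\{i\in T:r_i\ge c_i\}$ and $g=|T_0|$. Then $g\ge(1-\theta)m\ge k$. Group the points of $T_0$ by their column of $P^*$, and make every point of $T\setminus T_0$ a singleton class. For distinct $i,j$ in one class,

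$$\|X_i-X_j\|_{A\setminus S}^2\le2(c_i+c_j)\le4\max(r_i,r_j)<\eta\|X_i-X_j\|_A^2.$$

The last inequality is the test passed by whichever of the two was scanned later. Thus (3) holds.

Let $g_1,\dots,g_k$ be the class sizes in $T_0$, some possibly zero. By convexity of $x\log x$,

$$H(U\mid Z)=\frac1m\sum_{l=1}^k g_l\log g_l\ge\frac gm\log\frac gk\ge(1-\theta)\Big(\log\frac mk+\log(1-\theta)\Big).$$

By concavity, $\log(1-\eta u)\ge\eta\log(1-u)=-\eta\log(m/k)$. Since $\theta\le\eta$, it follows that $H(U\mid Z)\ge(1-\eta)^2\log(m/k)$. Lemma 1 now gives

$$\hat w(S)\ge\frac{(1-\eta)^3}{\ell}-\frac\eta\lambda\ge\frac{1-4\eta}{\lambda}=:h.\tag{10}$$

A score rises only while it is below $1$, and then by at most $\rho$. Hence $\sum_{f\in S}y_f\le(1+\eta)s$ at all times. By (10),

$$\rho N_2\le\frac{(1+\eta)s}{h}\le(1+7\eta)s\lambda,\tag{11}$$

where the last step uses $\eta\le1/14$. Adding (9) and (11) gives $N_1+N_2\le R$, so the run never gives up.

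**False alarms.** The features outside $S$ receive total score at most $\rho$ in a type I update and at most $(1-h)\rho$ in a type II update. Therefore

$$|D\setminus S|\le\eta s\lambda+(1-h)\frac{(1+\eta)s}{h}\le(1+8\eta)s\lambda-s\le\big((1+\varepsilon)\ell-1\big)s.$$

Together with (8), this proves (b).

**Guessing $V$.** Let $V_0=\eta^3u/13$. Run Filter$(2^jV_0)$ for $j=0,1,\dots$, up to the first guess that is at least $\|X\|_F^2$. Return the cheapest output, or $(0,0)$ if every run gives up.

If $\mathrm{OPT}(k,s)=0$, the guess $V_0$ is valid. By (8) its output has cost below $1$. That cost is an integer, so it is zero.

Otherwise, some optimal cluster contains two integer points that differ on a retained feature. Then $1/2\le\mathrm{OPT}(k,s)\le\|X\|_F^2$, so some guess lies between $\mathrm{OPT}(k,s)$ and $2\,\mathrm{OPT}(k,s)$. Applying (8) to that guess proves (a). □

### D. Proofs of Theorem 2 and Corollary 1

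Notation in this subsection is local. We use the following result.

**Theorem (Guruswami and Lee [18]).** *For all integers $c,h\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a $ch$-uniform hypergraph $(W,E)$.*

- *Yes: some $c$-coloring of $W$ gives every hyperedge at least $h-1$ vertices of each color.*
- *No: every set of at least $\gamma|W|$ vertices contains a hyperedge.*

*Proof of Theorem 2.* Since $1-1/b<1/a$, there are integers $1\le t<c$ with

$$1-\frac1b<\frac tc<\frac1a.$$

Choose $h\ge2$ so large that $\kappa=1-t(h-1)/(ch)$ satisfies $\kappa b<1$. Choose a rational $\gamma>0$ with $at/c\le1-2\gamma$. Put $r=ch$, and note that $\kappa r$ is an integer.

Given an $r$-uniform hypergraph $(W,E)$, let $q=2^j$ be the least power of two with

$$q^{r(1-\kappa b)}>\gamma^{-r}|E|^b.\tag{12}$$

Then $q$ is polynomial in $|E|$.

The rows of $X$ are the pairs $(v,\phi)\in W\times\mathbb F_2^j$. Its columns are the pairs $(e,\sigma)$ with $e\in E$ and $\sigma:e\to\mathbb F_2^j$. The entry is $\langle\phi,\sigma(v)\rangle\bmod2$ if $v\in e$, and $0$ otherwise. This is a binary matrix of polynomial size. Set

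$$s=q\lfloor t|W|/c\rfloor,\qquad k=|E|\,q^{\kappa r}.$$

In the Yes case, let $B$ be the union of the $t$ smallest color classes. Delete the rows $(v,\phi)$ with $v\in B$, of which there are at most $s$. What remains of column $(e,\sigma)$ depends only on $e$ and the restriction of $\sigma$ to $e\setminus B$. Since $|e\setminus B|\le r-t(h-1)=\kappa r$, at most $k$ distinct columns remain. Thus $\mathrm{OPT}(k,s)=0$.

In the No case, delete any set of at most $as\le(1-2\gamma)q|W|$ rows. Let $I$ be the set of vertices that retain at least $\gamma q$ of their rows. Counting the retained rows gives

$$2\gamma q|W|\le q|I|+\gamma q|W|.$$

So $|I|\ge\gamma|W|$, and $I$ contains a hyperedge $e$.

For each $v\in e$, the retained vectors $\phi$ span a subspace with at least $\gamma q$ elements. As $\sigma(v)$ varies, the retained entries in the rows of $v$ therefore take at least $\gamma q$ different patterns. The values $\sigma(v)$ can be chosen independently for $v\in e$. Hence at least $(\gamma q)^r$ distinct columns remain, and by (12) this exceeds $k^b$. Thus $\mathrm{OPT}(k^b,as)>0$. □

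*Proof of Corollary 1.* Suppose $1/a+1/b<1$, so that $b>1$ and $a>b/(b-1)$. Let $K=\lfloor k^b\rfloor$. If $K\ge n$, return $(X,0)$. Otherwise $m>k^b$, which gives

$$\ell\le\frac b{b-1},\qquad u\ge\min\{1/2,\,1-2^{1-b}\}.$$

Apply Theorem 1(a) with $\varepsilon$ so small that $(1+\varepsilon)b/(b-1)\le a$.

Suppose instead that $1/a+1/b>1$. An algorithm with any finite factor must, with probability at least $0.99$, return cost zero on the Yes instances of Theorem 2. It can never do so on the No instances. Its output can be checked, so $\mathrm{NP}=\mathrm{RP}$. □

### E. Proof of Theorem 3

Write $\mathrm{OPT}=\mathrm{OPT}(k,s)$. Fix an optimal $(P^*,Q^*)$ and let $S=\operatorname{supp}Q^*$.

Both parts start from an output of the filter, with retained set $A$ and cost $\Gamma$. If the chosen $K$ is at least $n$, use $\hat P=X$ and $A=[d]$ instead. Let $v_1,\dots,v_M$, with $M\le K$, be the distinct columns of $\hat P$, weighted by multiplicity. We have

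$$\sum_i\|\hat P_i-P_i^*\|_{A\setminus S}^2\le\Gamma':=2\Gamma+2\,\mathrm{OPT}.$$

Assign each $v_p$ to its nearest column of $P^*$ on $A\setminus S$. This shows:

$(*)$ The weighted points $v_1,\dots,v_M$ have a partition into at most $k$ classes with $k$-means cost at most $\Gamma'$ on $A\setminus S$.

**Part (a).** Apply Theorem 1(a) with $K=2k$ and $\varepsilon=1/2$. Then $\Gamma=O(\mathrm{OPT})$ and $|D|\le\frac32s\log_2(2k+1)$.

For each pair $p,q$, let $D_{pq}$ be the $s$ features of $A$ on which $v_p$ and $v_q$ differ most, or all of $A$ if $|A|\le s$. Give the edge $pq$ the length $\lceil\|v_p-v_q\|_{A\setminus D_{pq}}\rceil$. Since $|S|\le s$ and the vectors are integral, this length is at most $2\|v_p-v_q\|_{A\setminus S}$. By the triangle inequality, the shortest-path distance $\sigma(p,q)$ obeys the same bound.

Restricting $k$-means centers to data points loses at most a factor of two. By $(*)$, some set of at most $k$ of the $v_p$ therefore serves as centers with weighted sum of squared $\sigma$-distances at most $8\Gamma'$. In any finite metric, polynomial-time local search approximates this objective within an absolute constant [19]. Use it to choose $\min(k,M)$ centers.

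A shortest-path forest rooted at these centers has $M-\min(k,M)\le k$ edges. Discard $D_{pq}$ for each of these edges, which removes at most $ks$ further features. On the features that remain, the Euclidean distance from $v_p$ to its root is at most their $\sigma$-distance. Assign $X_i$ to the root of $\hat P_i$. The cost is at most $2\Gamma+O(\Gamma')=O(\mathrm{OPT})$.

**Part (b).** Put $b=1+\lceil2/\varepsilon\rceil$ and $K=k^b$, and run the filter with accuracy parameter $\varepsilon/4$. Then $u\ge1/2$, $\ell\le1+\varepsilon/2$ and $(1+\varepsilon/4)\ell\le1+\varepsilon$.

For every guess $V$ that returns, try all of the at most $k^K$ assignments of $v_1,\dots,v_M$ to $k$ classes. Each assignment partitions the original points. For that partition, discard $D$ together with the $\lfloor(1+\varepsilon)s\rfloor-|D|$ features of $A$ that have the largest within-class sums of squares, or all of $A$ if it has fewer. Use class means as centers, and return the cheapest result.

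Consider the valid guess identified at the end of Appendix C. It has $\Gamma=O(\varepsilon^{-3}\mathrm{OPT})$ and $|D\setminus S|\le\varepsilon s$. Hence $|D\cup S|\le(1+\varepsilon)s$, so the remaining allowance suffices to discard $S\cap A$.

The partition in $(*)$ is among those tried. On the original data its cost on $A\setminus S$ is at most $2\Gamma+2\Gamma'$, and discarding the most expensive features does at least as well. The returned cost is therefore $O(\varepsilon^{-3}\mathrm{OPT})$. The enumeration multiplies the running time by at most $k^K\le2^{k^{O(1/\varepsilon)}}$. □
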